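# Direct Probe Recovery in Blind Ptychography without Oversampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blind ptychography asks for an unknown probe and an unknown image, given the diffraction patterns of overlapping frames. When the detector has only as many pixels as the probe, no frame determines its own exit wave. We give a direct, polynomial-time method for this setting, for an $M\times M$ probe on a square scan lattice with step at most $M/10$. It needs no initial guess.

If the sample is nowhere opaque, lies in vacuum inside a known box and has nondegenerate edges, nine patterns give almost every probe exactly, up to a global phase. The scan then gives the image exactly. If instead the sample has bounded i.i.d. pixels with nonzero mean and nondegenerate covariance, almost every probe is recovered up to a scalar from Poisson counts at any dose $\lambda\le1$. The error from $J$ frames is $O(1/(\lambda\sqrt J))$, and no method succeeds when $\lambda\sqrt J\to0$.

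Suppose also that the step is a sufficiently small constant fraction of $M$, and that the probe is a small Gaussian perturbation of an arbitrary bounded array. Then, with high probability, noise is amplified only polynomially in the probe. For the image of an isolated sample, our bound is polynomial if the sample is a bounded number of steps wide or takes values in a known separated alphabet.

**Key words.** Blind ptychography; phase retrieval; direct methods; smoothed analysis

**AMS subject classifications.** 65F22, 65T50, 78A46, 94A12

## 1. Introduction

Ptychography forms an image by moving a coherent beam, the probe, across a sample and recording a far-field pattern at each position. We use the discrete model of Chang, Enfedaque and Marchesini [8]. The probe $\omega$ is a complex array on $\{0,\dots,M-1\}^2$. The positions $r$ lie on the lattice $D\mathbb Z^2$, where $D$ is the sliding distance. The frame of the image $u$ at $r$ is $(\mathcal S_ru)(t)=u(r+t)$. With $\mathcal F$ the unitary $M\times M$ discrete Fourier transform and $\circ$ the entrywise product, the blind ptychographic phase retrieval problem is

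$$\text{BP-PR:}\qquad\text{find }\omega,u\ \text{ such that }\ |\mathcal F(\omega\circ\mathcal S_ru)|^2=f_r\ \text{ at all $J$ positions } r.\tag{1.1}$$

Two features make (1.1) difficult. First, there is no oversampling: a frame gives $M^2$ real numbers about an exit wave with $2M^2$ real unknowns. Second, multiplying $\omega$ by a $D$-periodic function and dividing $u$ by it leaves the data unchanged. This is the raster grid pathology [10, 25].

### 1.1. State-of-the-art algorithms

**1.1.1. Iterative methods.** The common solvers are the difference map [25] and ePIE [18]. Convergence results are available for proximal alternating linearized minimization [14], for the alternating direction method of multipliers (ADMM) [8], and for gradient methods [19]. They concern stationary points, which need not solve (1.1). The authors of [8] also propose recording the vacuum pattern $|\mathcal F\omega|^2$, and they observe that it removes the raster artifacts.

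**1.1.2. Uniqueness and direct methods.** Fannjiang and Chen [11] prove uniqueness for random probes on suitably irregular scans. They assume oversampled patterns and prior information on the probe phase. Bendory, Edidin and Eldar [4] and Bendory, Cheng and Edidin [3] prove generic uniqueness in one dimension from linearly many intensities, starting from oversampled frames.

Among direct methods, Wigner distribution deconvolution [9] uses a dense scan, and the solver of [22] uses a known probe. Polynomial factorization [17], double blind Fourier holography [21] and the closed-form Fourier ptychography of [6] rely on unaliased autocorrelations, which (1.1) does not provide.

### 1.2. Motivations and Contributions

The analysis in [8] leaves open whether the true probe and image in (1.1) can be computed efficiently. We know of no published global recovery guarantee for (1.1) at a fixed overlap ratio with an unrestricted probe. We prove such guarantees for two classes of samples.

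- For a nowhere opaque sample in vacuum with a known bounding box and nondegenerate edges, and $D\le M/10$, linear algebra recovers almost every probe and the image exactly (Theorem 1). At a fixed overlap ratio, the number of intensities is linear in the number of unknowns.
- For $D\le M/C_0$, with $C_0$ an absolute constant, the computed probe is polynomially stable in the smoothed sense of Spielman and Teng [23]. The image is polynomially stable if it is a bounded number of steps wide. It is recovered exactly under inverse-polynomial noise if its values lie in a known separated alphabet (Theorem 2).
- For a sample with i.i.d. pixels of unknown nondegenerate law and nonzero mean, the same algorithm finds the probe with neither an edge nor a vacuum pattern. It works at any dose, even below one photon per frame, and the number of frames it needs has the optimal order in the dose (Theorem 3).

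The main observation is as follows. A frame that overlaps the sample in a narrow strip is a hologram of the probe with an unknown but narrow reference. At each detector pixel, three such holograms depend linearly on the two real numbers $\Re\mathcal F\omega$ and $\Im\mathcal F\omega$, so they satisfy a linear relation. The coefficients of this relation are trigonometric polynomials of low degree, however complicated the probe is. They can therefore be found without oversampling.

Several ingredients are borrowed. Steps 1–3 of Algorithm 1 adapt blind multichannel identification [1, 26] and minimal polynomial bases [12]. Step 4 is a form of the ellipse fit used in interferometry [15]. The strip-by-strip recovery of the image follows the extrapolation idea of [20], also used in [6]. The local use of Bernstein and Remez inequalities in Appendix C is in the spirit of [16].

Section 2 introduces the two sample models and reduces both to a single one-dimensional problem. Section 3 gives the algorithms and Section 4 their guarantees. Section 5 concludes. The longer proofs are in the appendices.

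## 2. Proposed Models

Fix $\kappa\in(0,1]$. We always assume $D\le M/10$.

**Model A (isolated sample).** The image $u:\mathbb Z^2\to\mathbb C$ satisfies $\kappa\le|u|\le1$ and equals $1$ outside a known $N\times N$ box $\Omega$. After a lattice translation,

$$\Omega=[d_1-N,d_1)\times[d_2-N,d_2),\qquad 1\le d_1,d_2\le D.$$

The data are $f_{\rm vac}=|\mathcal F\omega|^2$ and the patterns $f_r$ of all frames that meet $\Omega$.

The edges are assumed to be nondegenerate in the following sense. We are given $s_1,s_2,s_3\in D\mathbb Z$ such that, for $x=0$ and for $x=d_1-1$,

$$\sigma_{\min}\Big(\big(u(x,s_i+t)-1\big)_{1\le i\le3,\ 0\le t<M}\Big)\ge\kappa .\tag{2.1}$$

The same condition holds with the two coordinates exchanged.

For example, suppose $u\ne1$ at the pixels $(0,d_2-1)$, $(d_1-1,d_2-1)$ and $(d_1-1,0)$. With $s_i=-(i-1)D$, the rows in (2.1) have their last nonzero entries in different places. The edge condition then holds for some $\kappa>0$.

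**Model B (amorphous sample).** The image is $N$-periodic, with $D\mid N$ and $N\ge2M$. Its pixels are i.i.d. with $|u|\le1$. Their law is unknown, but its mean $\mu$ and the covariance matrix $\Sigma$ of $(\Re u,\Im u)$ satisfy

$$|\mu|\ge\kappa,\qquad\Sigma\succeq\kappa^2I.$$

The data are counts $Y_r(\xi)\sim\mathrm{Poisson}(\lambda f_r(\xi))$ at the $J=(N/D)^2$ positions, independent given $u$. The dose $\lambda>0$ is known.

**The line problem.** For $l\in\{0,\frac12,1,\dots\}$, let $\mathcal T_l$ be the complex span of $e^{ij\theta}$, $j=-l,-l+1,\dots,l$. Let $\mathcal R_l$ consist of its real-valued elements. Put $\Theta=\{-2\pi\xi_1/M:0\le\xi_1<M\}$.

Fix a width $1\le d\le D$, and set $k=(d-1)/2$. For a detector row $\xi_2$ and $\theta=-2\pi\xi_1/M$, write

$$[\psi](\theta):=e^{-ik\theta}(\mathcal F\psi)(\xi_1,\xi_2)=\sum_{t_1}\Big(\frac1M\sum_{t_2}\psi(t_1,t_2)e^{-2\pi it_2\xi_2/M}\Big)e^{i(t_1-k)\theta}.\tag{2.2}$$

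If $\psi$ is supported in the strip $t_1<d$, then $[\psi]\in\mathcal T_k$.

**Definition 1.** A *line problem* consists of five real functions on $\Theta$ of the form

$$y_0=|g|^2+\beta_0,\qquad y_i=\Re(\bar g\,a_i)+\beta_i\quad(1\le i\le4).\tag{2.3}$$

Everything on the right-hand sides is unknown, subject to these restrictions:

- $g:\Theta\to\mathbb C$ is arbitrary;
- $a_1,a_2,a_3\in\mathcal T_k$ and $\beta_0,\dots,\beta_3\in\mathcal R_{2k}$;
- $a_4\in\mathcal T_{k+D}$ has no frequency below $-k$, and $\beta_4\in\mathcal R_{2k+D}$.

In Model A, take $d=d_1$ and

$$y_0=f_{\rm vac},\qquad y_i=f_{(0,s_i)}-f_{\rm vac}\ \ (i\le3),\qquad y_4=f_{(-D,s_1)}-f_{\rm vac}.\tag{2.4}$$

In Model B, choose $d$ with $D\mid M-d$, and put $o_1=o_2=o_3=(M-d,0)$ and $o_4=(M-d-D,0)$. Draw independent standard Gaussian vectors $\varphi_1,\dots,\varphi_4$ from the space of real $M\times M$ arrays with sum zero. Taking expectations over $u$ only, set

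$$y_0=\mathbb Ef_r,\qquad y_i=\mathrm{Cov}(f_r,Z_i),\qquad Z_i:=\langle\varphi_i,f_{r-o_i}\rangle .\tag{2.5}$$

The arrays $y_i$ do not depend on $r$.

**Lemma 2.1.** *On every detector row, (2.4) is a line problem with $g=[\omega]$, and (2.5) is a line problem with $g=[\mu\omega]$.*

*Proof.* In Model A, let $w=\mathcal S_ru-1$. Then

$$f_r-f_{\rm vac}=2\Re\big(\overline{[\omega]}\,[\omega\circ w]\big)+|[\omega\circ w]|^2 .$$

The array $w$ is supported in $t_1<d$ for the first three frames and in $t_1<d+D$ for the fourth. This gives (2.3) with $a_i=2[\omega\circ w]$.

In Model B, $\mathbb Ef_r=|\mu\mathcal F\omega|^2+M^{-2}\|\omega\|^2\operatorname{tr}\Sigma$, and the last term is constant. The frames at $r$ and $r-o_i$ share exactly the strip just described. Let $v$ equal $\mathcal S_ru-\mu$ on this strip and $0$ elsewhere. Given $v$, the two frames are independent, and

$$\mathbb E[f_r\mid v]=|\mu\mathcal F\omega+\mathcal F(\omega\circ v)|^2+\text{const}.$$

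Taking the covariance with $Z_i$ gives (2.3) with

$$a_i=2[\omega\circ w_i],\qquad w_i:=\mathbb E[vZ_i],\qquad\beta_i=\mathrm{Cov}(|[\omega\circ v]|^2,Z_i).\tag{2.6}$$

This proves the lemma. ∎

## 3. Numerical Algorithms

### 3.1. Direct solver for the line problem

We identify $\mathbb C$ with $\mathbb R^2$, so that $\mathcal T_l=\mathcal R_l^2$ and $\Re(\bar ga)=a\cdot g$. Let $H$ be the real $3\times2$ matrix function with rows $a_1,a_2,a_3$. Then $y:=(y_1,y_2,y_3)^T$ satisfies

$$y=Hg+\boldsymbol\beta,\qquad H\in\mathcal R_k^{3\times2},\quad\boldsymbol\beta\in\mathcal R_{2k}^3 .$$

The first two steps below find $H$ up to a constant $2\times2$ factor. The third finds $g$ up to that factor and an element of $\mathcal T_k$. The fourth leaves only a rotation or reflection, and the fifth excludes the reflection.

> **Algorithm 1 (line problem).**
>
> 1. Find a unit vector $(\alpha,\beta)\in\mathcal R_{2k}^3\times\mathcal R_{4k}$ with $\alpha\cdot y=\beta$ on $\Theta$.
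> 2. Find an orthonormal basis $P=[P_1,P_2]$ of $\{p\in\mathcal R_k^3:\alpha\cdot p=0\}$.
> 3. Find the least-norm pair $(G,\beta')$, with $G:\Theta\to\mathbb R^2$ and $\beta'\in\mathcal R_{2k}^3$, such that $y=PG+\beta'$.
> 4. Solve $y_0=G^TQG+2\rho\cdot G+\beta''$ for a constant symmetric matrix $Q$, $\rho\in\mathcal R_k^2$ and $\beta''\in\mathcal R_{2k}$. Put $h=Q^{1/2}G+Q^{-1/2}\rho$.
> 5. Solve $y_4=\Re(\bar hp)+\beta'''$ for $p\in\mathcal T_{k+D}$ and $\beta'''\in\mathcal R_{2k+D}$. Return $h$ if $p$ has more energy at frequencies above $k$ than below $-k$. Otherwise return $\bar h$.

For noisy data, each system is solved by a truncated singular value decomposition. The kernel dimensions are known in advance: they are $1,2,2d,0,0$.

### 3.2. Recovery of the probe and the image

> **Algorithm 2 (BP-PR).**
>
> 1. In Model A, form (2.4). In Model B, form (2.5) with $Y_r/\lambda$ in place of $f_r$ and averages over $r$ in place of expectations.
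> 2. Run Algorithm 1 on every row and undo the factor $e^{-ik\theta}$. Exchange the coordinates and do the same for the column $\xi_1=0$.
> 3. Rotate each row so that its entry at $\xi_1=0$ has the phase found in that column. Apply $\mathcal F^{-1}$ to obtain $\tilde\omega$.
> 4. (Model A only.) For each $r_2$, visit $r=(0,r_2),(-D,r_2),(-2D,r_2),\dots$ until $\Omega$ is crossed. At each visit, $\mathcal S_ru$ is already known for $t_1\ge D$. Use (2.2) with $k'=(D-1)/2$ in place of $k$, and put $g'=[\tilde\omega\circ\mathcal S_ru\circ1_{t_1\ge D}]$. On each row solve
> $$f_r-|g'|^2=2\Re(\overline{g'}p)+\beta,\qquad p\in\mathcal T_{k'},\ \beta\in\mathcal R_{2k'}.\tag{3.1}$$
> Invert (2.2) to obtain the exit wave on $t_1<D$ from the functions $p$, and divide by $\tilde\omega$.

In Model A, the probe is computed from nine patterns: the vacuum pattern and four frames for each direction. Every linear system has size $O(M)\times O(M)$, so Algorithm 2 takes $O(JM^4)$ operations.

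## 4. Recovery Analysis

We first give deterministic conditions under which Algorithm 1 is correct and stable. We then show that these conditions are typical.

The norm of a trigonometric polynomial is the Euclidean norm of its coefficients. On $\mathcal T_l$ with $2l+1\le M$, it agrees within a factor $\sqrt M$ with the supremum norm and with the Euclidean norm on $\Theta$. The letter $C$ denotes absolute constants. Given a parameter $L\ge M$, we write $X\lesssim Y$ for $X\le L^CY$. We also put $\operatorname{err}(x,x')=\min_{|c|=1}\|x-cx'\|$.

For $g:\Theta\to\mathbb C$, let $\sigma_{l,l'}(g)$ and $\sigma^{\rm q}_k(g)$ be the least singular values of the real-linear maps

$$(p,\beta)\mapsto\Re(\bar gp)+\beta\quad\text{on }\mathcal T_l\times\mathcal R_{l'},$$

$$(Q,\rho,\beta)\mapsto g^TQg+2\rho\cdot g+\beta\quad\text{on }\mathrm{Sym}_2\times\mathcal R_k^2\times\mathcal R_{2k},$$

respectively. Both take values in $\mathbb R^\Theta$, and $l'$ is always an integer. For a matrix $H$ with entries in $\mathcal R_k$, let $\mathbf H(z)$ be the polynomial matrix with $\mathbf H(e^{i\theta})=e^{ik\theta}H(\theta)$.

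**Definition 2.** A line problem is *$L$-regular* if $M$, $\|g\|$ and all $\|a_i\|$, $\|\beta_i\|$ are at most $L$, and the following hold.

**i)** The numbers $\sigma_{3k,4k}(g)$, $\sigma_{k+D,2k+D}(g)$ and $\sigma_k^{\rm q}(g)$ are at least $1/L$.

**ii)** $\sigma_{\min}(\mathbf H(z))\ge1/L$ for $|z|\le1$.

**iii)** The part of $a_4$ with frequencies above $k$ has norm at least $1/L$.

Condition ii) is used through the next lemma, proved in Appendix A.

**Lemma 4.1 (Stable division).** *Let $H\in\mathcal R_k^{3\times j}$, $j\in\{1,2\}$, satisfy $\|H\|\le L$ and ii), with $2k+1\le L$. Suppose $s\in\mathcal R_{k+l}^3$ and that $s(\theta)$ is within $\varepsilon$ of the range of $H(\theta)$ for every real $\theta$. Then $\|s-Hc\|\lesssim\varepsilon$ for some $c\in\mathcal R_l^j$.*

**Proposition 1.** *Consider an $L$-regular line problem.*

*(a) Algorithm 1 returns $cg$ with $|c|=1$.*

*(b) If the data are perturbed by at most $\varepsilon\le L^{-C}$, its output $\tilde g$ satisfies $\operatorname{err}(\tilde g,g)\lesssim\varepsilon$.*

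*(c) In any other representation (2.3) of the same data, regular or not, $g$ is replaced by $cg$ with $|c|=1$.*

The proof is in Appendix B. The next two lemmas, proved in Appendices C and D, verify i) and ii).

**Lemma 4.2 (No relations of low degree).**

*(a) For almost every $g$, we have $\sigma_{l,l'}(g)>0$ if $M\ge4l+2l'+3$, and $\sigma_k^{\rm q}(g)>0$ if $M\ge6(2k+1)$.*

*(b) There is an absolute constant $C_0\ge10$ with the following property. Let $C_0D\le M\le L$ and $g=g^0+\tau\gamma$, where $\|g^0\|\le L$, $1/L\le\tau\le L$, and $\gamma$ has independent standard complex Gaussian entries. With probability at least $1-1/L$, all $\sigma_{l,l'}(g)$ and $\sigma_k^{\rm q}(g)$ with $l,l',2k\le2D$ are $\gtrsim1$.*

Part (b) loses no logarithmic factor in $M/D$. This is what allows a fixed overlap ratio.

**Lemma 4.3 (Nondegenerate references).** *Let $b_0,\dots,b_{d-1}\in\mathbb C^3$ be the successive coefficient vectors of a random triple $(a_1,a_2,a_3)\in\mathcal T_k^3$. Suppose that $(b_0,b_{d-1})$, or $b_0$ alone if $d=1$, has conditional density at most $K$ given the other coefficients. Then for $B\ge1$ and $0<t\le\frac12$,*

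$$\mathbb P\Big(\max_j|b_j|\le B,\ \min_{|z|\le1}\sigma_{\min}(\mathbf H(z))<t^4\Big)\le K(MB)^Ct .$$

### 4.1. Recovery in Model A

**Theorem 1 (Exact recovery).** *Let $D\le M/10$ and let $u$ be any image in Model A. For almost every $\omega\in\mathbb C^{M\times M}$, Algorithm 2 applied to noiseless data returns $(c\omega,u)$ with $|c|=1$. These are the only pairs that fit the data and whose image equals $1$ outside $\Omega$.*

By a *$\tau$-smoothed probe* we mean $\omega=\omega^0+\tau\gamma$. Here $\omega^0$ is any array with $\|\omega^0\|_\infty\le1$, $0<\tau\le1$, and $\gamma$ has independent standard complex Gaussian entries. The algorithm knows neither $\omega^0$ nor $\gamma$.

**Theorem 2 (Stability).** *Let $D\le M/C_0$, let $u$ be any image in Model A, and let $\omega$ be $\tau$-smoothed. For $0<\delta<\frac12$, put $L_0=M/(\tau\kappa\delta)$ and $L_1=JL_0$. With probability at least $1-\delta$, the following hold for all perturbations that change each intensity by at most $\varepsilon$.*

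*(a) If $\varepsilon\le L_0^{-C}$, then $\operatorname{err}(\tilde\omega,\omega)\le L_0^C\varepsilon$.*

*(b) Let $S=\lceil N/D\rceil+1$. If $\varepsilon\le L_1^{-CS}$, the computed image satisfies $\|\tilde u-u\|_\infty\le L_1^{CS}\varepsilon$.*

*(c) Suppose $u$ takes values in a known set whose points are at least $\Delta\le1$ apart, and each new strip in Step 4 is rounded to this set. If $\varepsilon\le\Delta L_1^{-C}$, then $\tilde u=u$.*

Both theorems are proved in Appendix E.

*Remark 4.1.* Consider the variant model of [8], which includes the vacuum pattern, with the added constraint $u=1$ outside $\Omega$. Its metrics are minimized only by an exact fit. So under the hypotheses of Theorem 1, if the true pair satisfies the amplitude bounds of that model, Algorithm 2 computes its global minimizer, which is unique up to the phase $c$.

### 4.2. Recovery in Model B

**Theorem 3 (Any dose).** *Consider Model B, and put $\varepsilon=(1+1/\lambda)/\sqrt J$. Let $0<\delta<\frac12$.*

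*(a) Let $D\le M/10$. For almost every $\omega$ there is a number $K_0$, independent of $J$ and $\lambda$, such that for $\varepsilon\le1/K_0$,*

$$\mathbb P\big(\operatorname{err}(\tilde\omega,\mu\omega)\le K_0\,\varepsilon\big)\ge1-\delta .$$

*(b) If $D\le M/C_0$ and $\omega$ is $\tau$-smoothed, independently of $u$, this holds with $K_0=(M/(\tau\kappa\delta))^C$. The probability now includes the choice of $\omega$.*

*(c) If $|\mathcal F\omega'|=|\mathcal F\omega|$, the laws of the counts under $\omega$ and $\omega'$ are within $CM^2\|\omega\|^4J\lambda^2$ in total variation.*

The proof is in Appendix F. Thus, for almost every fixed probe and $\lambda\le1$, Algorithm 2 is consistent when $J\lambda^2\to\infty$. When $J\lambda^2\to0$, no method can determine the phase of $\mathcal F\omega$. The raster grid pathology does not appear, because the law of $u$ is invariant under all pixel shifts.

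## 5. Conclusions

For isolated samples with nondegenerate edges, and for nondegenerate i.i.d. samples, almost every probe in BP-PR can be computed by linear algebra. The method uses an ordinary lattice scan with 90% overlap and no oversampling. For isolated samples it also recovers the image.

Several limits remain. The constant $C_0$ and the polynomial exponents are large, and we report no numerical experiments. The bound in Theorem 2(b) is exponential in the width of the sample. In Model B only the probe is recovered, and general deterministic samples without an edge are not covered. In practice, the output of Algorithm 2 would be a natural starting point for an iterative method such as the ADMM of [8].

## Appendix A. Proof of Lemma 4.1

We use the corona theorem with its polynomial bound [7], [13, Ch. VIII]. It states that if $F_1,F_2,F_3$ are holomorphic in the unit disc and $\eta\le\sum|F_i|\le1$, with $\eta\le\frac12$, then $\sum\chi_iF_i=1$ for some holomorphic $\chi_i$ with $|\chi_i|\le\eta^{-C}$.

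The three $j\times j$ submatrices $\mathbf H_I$ of $\mathbf H$ satisfy

$$L^{-2j}\le\det(\mathbf H^*\mathbf H)=\sum_I|\det\mathbf H_I|^2\lesssim1$$

in the disc. So $\sum_I\chi_I\det\mathbf H_I=1$ with $|\chi_I|\lesssim1$. Let $\Pi_I$ select the rows in $I$. Then $X=\sum_I\chi_I\operatorname{adj}(\mathbf H_I)\Pi_I$ is a holomorphic left inverse of $\mathbf H$, and $|X|\lesssim1$.

Write $s=Hc_0+\zeta$ by pointwise orthogonal projection. Then $c_0$ is real and $|\zeta|\le\varepsilon$. Almost everywhere on the circle,

$$e^{il\theta}c_0=X\,e^{i(k+l)\theta}s-X\,e^{i(k+l)\theta}\zeta .$$

The first term on the right has no negative frequencies. Hence the part of $c_0$ with frequencies below $-l$ has $L^2$ norm $\lesssim\varepsilon$. Since $c_0$ is real, so does the part above $l$. Let $c\in\mathcal R_l^j$ be the remaining part. Then $s-Hc=H(c_0-c)+\zeta$ has $L^2$ norm $\lesssim\varepsilon$. ∎

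## Appendix B. Proof of Proposition 1

Say that a linear map $\mathcal L$ *has a gap* if $\operatorname{dist}(x,\ker\mathcal L)\lesssim\|\mathcal Lx\|$ for all $x$. We identify the kernel in each step and show that the map has a gap. In each case, $\epsilon$ denotes the norm of the image of a trial vector.

Let $\nu\in\mathcal R_{2k}^3$ be the cross product of the columns of $H$. Its entries are the minors of $H$, so it satisfies ii) with $L^2$ in place of $L$.

*Step 1.* We have

$$\alpha\cdot y-\beta=(H^T\alpha)\cdot g+(\alpha\cdot\boldsymbol\beta-\beta),\qquad H^T\alpha\in\mathcal T_{3k}.$$

By i), $\|H^T\alpha\|+\|\alpha\cdot\boldsymbol\beta-\beta\|\lesssim\epsilon$. By ii), $\alpha(\theta)$ is then within $\lesssim\epsilon$ of $\mathbb R\nu(\theta)$. Lemma 4.1, applied to $\nu$ with $l=0$, gives $\|\alpha-c\nu\|\lesssim\epsilon$ for a constant $c$. So the kernel is spanned by $(\nu,\nu\cdot\boldsymbol\beta)$, and there is a gap. The step returns $\alpha=c\nu$ with $1\lesssim|c|\lesssim1$.

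*Step 2.* The distance from $p(\theta)$ to the range of $H(\theta)$ is $|\nu\cdot p|/|\nu|\lesssim\epsilon$. By Lemma 4.1 with $l=0$, the kernel is spanned by the columns of $H$, and there is a gap. Thus $P=HT$ for a constant matrix $T$ with $\|T\|,\|T^{-1}\|\lesssim1$.

*Step 3.* Suppose $\|PG+\beta'\|=\epsilon$ on $\Theta$. Then $\nu\cdot\beta'\in\mathcal R_{4k}$ is $\lesssim\epsilon$ on $\Theta$, and hence everywhere, because $8k+1\le M$. Lemma 4.1 with $l=k$ gives $c\in\mathcal R_k^2$ with $\|\beta'+Pc\|\lesssim\epsilon$. By ii), $\|G-c\|\lesssim\epsilon$. So the kernel is $\{(c,-Pc):c\in\mathcal R_k^2\}$, and there is a gap.

One solution of the system is $(T^{-1}g,\boldsymbol\beta)$. The step therefore returns $G$ with

$$g=TG+e,\qquad e\in\mathcal R_k^2,\quad\|e\|\lesssim1.$$

*Step 4.* Substitute $G=T^{-1}(g-e)$. This turns the map of this step into the one defining $\sigma_k^{\rm q}(g)$, through a linear change of $(Q,\rho,\beta'')$. The change and its inverse have norm $\lesssim1$. So the map is injective and has a gap.

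Expanding $|TG+e|^2$ gives $Q=T^TT$ and $\rho=T^Te$. Write $T=OQ^{1/2}$ with $O$ orthogonal. Then $h=O^Tg$, which means that $h=cg$ or $h=c\bar g$ with $|c|=1$.

*Step 5.* The map has least singular value $\sigma_{k+D,2k+D}(g)$. The solution is $p=ca_4$ if $h=cg$, and $p=c\bar a_4$ if $h=c\bar g$. One of the two parts of $p$ being compared is zero, and by iii) the other has norm at least $1/L$. The choice is therefore correct, which proves (a).

*Proof of (b).* We use standard perturbation theory [24]. Suppose a matrix of norm $\lesssim1$ has a gap and is perturbed by $\varepsilon\le L^{-C}$. After truncation to the original rank, its kernel projector and pseudoinverse change by $\lesssim\varepsilon$.

It follows that the computed $\alpha$ and $P$ are within $\lesssim\varepsilon$ of admissible exact choices. The same then holds in turn for $G$, $Q$, $\rho$, $h$ and $p$. For $h$, we use that the eigenvalues of $Q$ lie in $[L^{-C},L^C]$. The decision in Step 5 is unchanged.

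*Proof of (c).* Mark another representation with hats. There is a nonzero $\hat\alpha\in\mathcal R_{2k}^3$ with $\hat H^T\hat\alpha=0$. Indeed, take the cross product of the columns of $\hat H$ if it is nonzero. If it is zero, take the cross product of a nonzero column with a suitable element of $\mathcal R_k^3$. If $\hat H=0$, any $\hat\alpha\ne0$ will do.

Then $\hat\alpha\cdot y\in\mathcal R_{4k}$. The kernels found in Steps 1–3 give, in turn,

$$\hat\alpha\in\mathbb R\nu,\qquad\hat H=H\hat T,\qquad g=\hat T\hat g+\hat e,$$

with $\hat T$ constant and $\hat e\in\mathcal R_k^2$.

The matrix $\hat T$ is invertible. Otherwise $x^T\hat T=0$ for some $x\ne0$. Then $(px)\cdot g=px\cdot\hat e\in\mathcal R_{2k}$ for all $p\in\mathcal R_k$, which contradicts $\sigma_k^{\rm q}(g)>0$.

Now $|\hat T^{-1}(g-\hat e)|^2-|g|^2\in\mathcal R_{2k}$. Since $\sigma_k^{\rm q}(g)>0$, the matrix $\hat T$ is orthogonal and $\hat e=0$. Finally, $\hat g=c\bar g$ would give $a_4=c\,\overline{\hat a_4}$ by i). This has no frequency above $k$, contrary to iii). ∎

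## Appendix C. Proof of Lemma 4.2

*Proof of (a).* Failure of injectivity is a real algebraic condition on $g$, so one example suffices for each map.

For the first map, take $g=e^{i(l+l'+1)\theta}$. The frequencies of $\bar gp$, $\beta$ and $g\bar p$ lie in three disjoint consecutive blocks of total length $4l+2l'+3\le M$. They are distinct modulo $M$, so the map is injective.

For the second map, put $d=2k+1$. The domain has dimension $4d+2$. We choose the values of $g$ one at a time. Suppose a nonzero $(Q,\rho,\beta)$ satisfies the equations chosen so far. The triple $(Q,\rho(\theta),\beta(\theta))$ vanishes at no more than $2d-2$ grid points, and at most $4d+1$ points have been used. So at some unused point we can choose $g(\theta)$ to violate the equation. Each choice lowers the dimension of the solution space, until it is zero.

*Proof of (b).* Put $b=3D$, $B=L^3$ and $R=\lceil10\log L\rceil$. The event $\max|g|\le B$ fails with probability at most $1/(2L)$. For a family $c=(c_{ij})_{i+j\le2}$ of six elements of $\mathcal T_b$, set

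$$q_c(\theta,w)=\sum_{i+j\le2}c_{ij}(\theta)w^i\bar w^j,\qquad\|c\|_\infty=\max_{i,j}\sup_\theta|c_{ij}(\theta)|.$$

We claim that, outside an event of probability $e^{-R}$, the bound $\max|g|\le B$ implies

$$\max_{\theta\in\Theta}|q_c(\theta,g(\theta))|\ge e^{-CR}\|c\|_\infty\quad\text{for all }c.\tag{C.1}$$

Applying this to $g$ handles integer frequencies, and applying it to $e^{i\theta/2}g$ handles half-integer ones. So the claim proves (b). In what follows, grid points are taken modulo $2\pi$.

*Localization.* Let $\|c\|_\infty=1$. By Bernstein's inequality, the $j$-th derivative of each component is bounded by $b^j$. Hence some component $c_*$ has $|c_*(\theta_0)|\ge\frac12$ at some $\theta_0\in\Theta$. Let $\mathcal C(\theta_0)$ be the set of all $c$ with $\|c\|_\infty=1$ that have such a component.

Put $\ell=\min(b,R)$ and $I=[\theta_0,\theta_0+\ell/b]$. The number $W$ of grid points in $I$ satisfies

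$$W\ge M|I|/(2\pi)\ge C_0\ell/(6\pi).$$

*Many large values.* We show that $|c_*|\ge e^{-20\ell}$ at $W/2$ or more of these points. Suppose not. For large $C_0$, we can then pick $s=6\ell$ points of $I$, spaced at least $|I|/(4s)$ apart, at which $|c_*|<e^{-20\ell}$.

Interpolate $c_*$ at these points by an algebraic polynomial in $\theta$. At $\theta_0$, the absolute values of the Lagrange basis polynomials sum to at most

$$\sum_{j=1}^s\frac{(4s)^{s-1}}{(j-1)!\,(s-j)!}\le(8e)^s .$$

The remainder is at most $(b|I|)^s/s!\le(e/6)^s$. Thus

$$\tfrac12\le|c_*(\theta_0)|\le(8e)^{6\ell}e^{-20\ell}+(e/6)^{6\ell}<\tfrac12,$$

a contradiction.

*One fixed $c$.* The inequality of [5] states that a real quadratic polynomial $q$ on a planar convex body $V$ satisfies

$$|\{w\in V:|q(w)|\le t\}|\le C|V|\,(t/\sup\nolimits_V|q|)^{1/2}.$$

At each of the points just found, the real or imaginary part of $q_c(\theta,\cdot)$ has supremum at least $e^{-20R}/C$ on the disc $|w|\le B$. The density of $g(\theta)$ is at most $L^2$. Hence, with $t=e^{-C_1R}$ for a suitable absolute constant $C_1$,

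$$\mathbb P\big(|g(\theta)|\le B,\ |q_c(\theta,g(\theta))|\le t\big)\le CL^2B^2(te^{20R})^{1/2}\le e^{-R}.$$

By independence, this event occurs at all grid points of $I$ with probability at most $e^{-RW/2}$.

*A net.* In the supremum norm on $I$, the set $\mathcal C(\theta_0)$ contains a net of mesh $t/(12B^2)$ with at most $e^{C_2\ell R}$ elements. If $\ell=b$, this follows because the dimension is $O(\ell)$. If $\ell=R$, expand each component in the variable $(\theta-\theta_0)/|I|$. The $j$-th Taylor coefficient is at most $R^j/j!\le e^R$, and $O(R)$ terms give the required accuracy. Rounding these coefficients gives the bound. The constant $C_2$ does not depend on $C_0$.

Suppose $\max|g|\le B$ and some $c\in\mathcal C(\theta_0)$ has $|q_c|\le t/2$ on the grid. Then its neighbour $c'$ in the net has $|q_{c'}|\le t$ at all grid points of $I$. Summing over the net and over $\theta_0$, the probability of this is at most

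$$M\exp\big(C_2\ell R-C_0\ell R/(12\pi)\big).$$

This is at most $e^{-R}$ when $C_0$ is large, which proves (C.1). ∎

## Appendix D. Proof of Lemma 4.3

Here $\lesssim$ hides powers of $MB$, and we work on the event $\max|b_j|\le B$. Put

$$a(z)=\sum_jb_jz^j,\qquad a^\sharp(z)=\sum_j\bar b_{d-1-j}z^j.$$

Up to a constant unitary factor on the right, $\sqrt2\,\mathbf H=[a,a^\sharp]$. On the disc, $\mathbf H$ is Lipschitz with constant $\Lambda=CM^2B$.

If a $3\times2$ matrix has $\sigma_{\min}\le s$, one column is within $\sqrt2s$ of a multiple of the other. Among matrices of norm $\lesssim1$, this set has volume $\lesssim s^2$ in the real case and $\lesssim s^4$ in the complex case.

*Near the circle.* For fixed $\theta$, the real matrix $H(\theta)$ is an isometric affine function of $b_0$. So $\sigma_{\min}(H(\theta))\le2t$ has probability $\lesssim Kt^2$. Use a net of mesh $t/\Lambda$ on the circle. Outside an event of probability $\lesssim Kt$, we obtain

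$$\sigma_{\min}(\mathbf H(z))\ge t/2\qquad\text{for }1-t/(2\Lambda)\le|z|\le1 .$$

If $d=1$, then $\mathbf H$ is constant and we are done.

*Inside.* Let $d\ge2$, $|z|\le1-t/(2\Lambda)$ and $w=z^{d-1}$. Up to terms in the other coefficients,

$$\big(a(z),\overline{a^\sharp(z)}\big)=(b_0+wb_{d-1},\ \bar wb_0+b_{d-1}).$$

This map has real Jacobian $(1-|w|^2)^6\gtrsim t^6$. So $\sigma_{\min}(\mathbf H(z))\le2t^4$ has probability $\lesssim Kt^{-6}t^{16}$. A net of mesh $t^4/\Lambda$ has $\lesssim t^{-8}$ points, and the total probability is $\lesssim Kt^2$. ∎

## Appendix E. Proof of Theorems 1 and 2

Let $\omega$ be $\tau$-smoothed. For Theorem 1 we take $\omega^0=0$ and $\tau=1$, so that "almost surely" means "for almost every $\omega$".

*The probe.* On each row, $g=[\omega]$ is a fixed vector plus $\tau$ times a standard Gaussian vector. Since $2k+1\le D\le M/10$, the numbers $20k+3$, $8k+6D+3$ and $6(2k+1)$ are at most $M$. Lemma 4.2 therefore applies to all three quantities in i).

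By (2.2), the coefficient vectors of $(a_1,a_2,a_3)$ are

$$b_x=\Big(\frac2M\sum_t\omega(x,t)\,\big(u(x,s_i+t)-1\big)e^{-2\pi it\xi_2/M}\Big)_{i\le3},\qquad0\le x<d .$$

They involve different columns of $\omega$ and are independent. By (2.1), $b_0$ and $b_{d-1}$ are complex Gaussian with covariance at least $(2\tau\kappa/M)^2I$. So Lemma 4.3 applies to ii). Similarly, the top coefficient of $a_4$ is complex Gaussian with variance at least $(2\tau\kappa/M)^2$, which gives iii). Each entry of $\omega$ and of $\mathcal F\omega$ is complex Gaussian with variance $\tau^2$.

The column problem is treated in the same way. Hence, almost surely, there is a finite $L$ such that

$$\text{all $M+1$ line problems are $L$-regular,}\qquad\min|\omega|\ge1/L,\qquad\min|\mathcal F\omega|\ge1/L.\tag{E.1}$$

If $D\le M/C_0$, the quantitative bounds, Gaussian tail estimates and a union bound give (E.1) with $L=L_0^C$, with probability at least $1-\delta/2$.

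By Proposition 1, each row of $\mathcal F\omega$ and the column $\xi_1=0$ are recovered up to separate phases. By the last bound in (E.1), Step 3 aligns these phases with error $\lesssim\varepsilon$. This gives exact recovery of the probe in Theorem 1, and it proves Theorem 2(a).

*The image.* The common phase $c$ cancels in Step 4, so assume $c=1$. Equation (3.1) has the solution

$$p=[\omega\circ\mathcal S_ru\circ1_{t_1<D}],\qquad\beta=|p|^2.$$

It remains to bound $\sigma_{k',2k'}(g')$ from below.

The coefficients of $g'$ with $t_1\ge D$ are independent complex Gaussians. Since $|u|\ge\kappa$, each has variance at least $\tau^2\kappa^2/M$. Let $e\in\mathcal T_{k'}$ have independent centred Gaussian coefficients of exactly this variance, independent of $\omega$. Then $g'+e$ has the law of $g^0+\tau\kappa\gamma$, where $\gamma$ is standard Gaussian on $\Theta$ and independent of $g^0$. Lemma 4.2 applies conditionally on $g^0$. The identity

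$$\Re(\overline{g'}p)+\beta=\Re\big(\overline{(g'+e)}\,p\big)+\big(\beta-\Re(\bar ep)\big),\qquad\Re(\bar ep)\in\mathcal R_{2k'},$$

transfers its conclusions from $g'+e$ to $g'$.

There are at most $JM$ systems (3.1). Almost surely they are all injective, and induction over the strips gives $\tilde u=u$ for noiseless data.

If $D\le M/C_0$, then with probability at least $1-\delta/2$ all these systems have least singular value at least $L_1^{-C}$. Let $\eta$ be the largest error in the strips computed so far. If $\varepsilon+\eta\le L_1^{-C}$, the error in the next strip is at most $L_1^C(\varepsilon+\eta)$. There are at most $S$ strips for each $r_2$, which proves Theorem 2(b). Under the hypothesis of (c), $\eta=0$ gives an error below $\Delta/2$ in the next strip. Rounding restores $\eta=0$, which proves (c).

*Uniqueness.* Let $(\hat\omega,\hat u)$ fit the data, with $\hat u=1$ outside $\Omega$. The proof of Lemma 2.1 uses only this support condition, so the pair gives another representation of each line problem. By Proposition 1(c) and $\mathcal F\omega\ne0$, we get $\hat\omega=c\omega$ with $|c|=1$. The strips of $\hat u$ then satisfy the same injective systems (3.1), so $\hat u=u$. ∎

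## Appendix F. Proof of Theorem 3

*Proof of (a) and (b).* As in Appendix E, for almost every $\omega$ there is an $L$ such that i) holds for $g=[\mu\omega]$ on every row and column, and $|\omega|,|\mathcal F\omega|\ge1/L$. We may also assume that $M$, $\|\omega\|$, $1/\kappa$ and $1/\delta$ are at most $L$. In case (b), this holds with $L=(M/(\tau\kappa\delta))^C$ and probability at least $1-\delta/3$. Fix such a probe.

*Regularity.* We use the randomness of the $\varphi_i$. For arrays $x$ supported in the last $d$ columns of the window, define the real-linear map

$$\mathcal Lx=\Pi\,\Re\big(\overline{\mu\mathcal F\omega}\;\mathcal F(\omega\circ x)\big),$$

where $\Pi$ subtracts the mean. On $\Theta$, the columns $M-d,\dots,M-1$ act as the columns $-d,\dots,-1$. So $[\omega\circ x]$ agrees there with an element of $\mathcal T_{k+D}$, and i) gives $\|\mathcal Lx\|\gtrsim\|x\|$. Hence the Gaussian vector $\mathcal L^*\varphi_i$ has covariance $\gtrsim I$.

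Consider a shared pixel, at position $t$ in the frame $r$ and at position $t'=t+o_i$ in the last $d$ columns of the frame $r-o_i$. Conditioning on this pixel gives

$$\mathbb E[Z_i\mid v(t)]=\text{const}+2\,(\mathcal L^*\varphi_i)(t')\cdot v(t).$$

The term quadratic in $v(t)$ is constant over the detector, and it disappears because $\varphi_i$ has sum zero. By (2.6),

$$w_i(t)=2\Sigma\,(\mathcal L^*\varphi_i)(t').$$

For $i\le3$, this formula covers the whole strip. So $w_1,w_2,w_3$ are independent Gaussian vectors with real covariance $\gtrsim I$. By (2.2) and $|\omega|\ge1/L$, the same holds for the coefficients of $a_1,a_2,a_3$ on each row. Their conditional densities are therefore $\lesssim1$, and Lemma 4.3 gives ii). For $i=4$, the formula covers the column $t_1=d+D-1$, which gives iii).

The upper bounds in Definition 2 follow from $f_r\le\|\omega\|^2$ and Gaussian tails. So with probability at least $1-\delta/3$, all line problems are $L^C$-regular and $\|\varphi_i\|\lesssim1$.

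*Sampling error.* Given $u$, counts in different frames are independent, and

$$\mathbb E[Y_r/\lambda\mid u]=f_r,\qquad\mathbb E[(Y_r/\lambda)^2\mid u]=f_r^2+f_r/\lambda.$$

Thus the averages over $r$ of $Y_r/\lambda$ and of $\lambda^{-2}Y_r\langle\varphi_i,Y_{r-o_i}\rangle$ are unbiased for $\mathbb Ef_r$ and $\mathbb E[f_rZ_i]$. Each summand has second moment $\lesssim(1+1/\lambda)^2$ and is independent of all but $O(M^2)$ of the others. By Chebyshev's inequality, all entries of (2.5) are estimated to within $\lesssim\varepsilon$ with probability at least $1-\delta/3$. Proposition 1(b) and the alignment of the rows complete the proof of (a) and (b).

*Proof of (c).* We use [2, Theorem 2]. Let $X_\alpha$ be indicator variables, each independent of the family of those outside a neighbourhood $B_\alpha\ni\alpha$. Then the total variation distance between $(X_\alpha)$ and independent Poisson variables with the same means is at most

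$$4\sum_\alpha\Big(\sum_{\alpha'\in B_\alpha}\mathbb EX_\alpha\,\mathbb EX_{\alpha'}+\sum_{\alpha'\in B_\alpha\setminus\{\alpha\}}\mathbb E[X_\alpha X_{\alpha'}]\Big).$$

Take $X_{r,\xi}=1\{Y_r(\xi)\ge1\}$. Let $B_{r,\xi}$ consist of all detector pixels of the frames that overlap the frame $r$. Since $\sum_\xi f_r(\xi)\le\|\omega\|^2$, the bound is at most $CM^2\|\omega\|^4J\lambda^2$.

The probability that some count exceeds $1$ is at most $\|\omega\|^4J\lambda^2$. So is $\sum_{r,\xi}|\mathbb EX_{r,\xi}-\lambda\mathbb Ef_r(\xi)|$. The counts are therefore within $CM^2\|\omega\|^4J\lambda^2$ of independent Poisson variables with means $\lambda\mathbb Ef_r(\xi)$. By the proof of Lemma 2.1, these means depend on $\omega$ only through $|\mathcal F\omega|$. ∎
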